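# Highs and lows change the rate: range-based estimation of integrated variance under infinite variation jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a price with stochastic volatility and jumps whose $r$th powers are summable, $1<r<2$. It is known that $n$ returns cannot estimate its integrated variance with a uniform error below order $(n\log n)^{-(2-r)/2}$. We show that recording the high and low of each interval breaks this barrier. An explicit estimator has error of order $n^{-3(2-r)/(10-4r)}$, and we prove that this is the minimax rate. If the extremes are computed from $m$ ticks per interval, the error is at most of the order of the larger of this rate and $(nm)^{-(2-r)/2}$. For $m\le n^{2(r-1)/(5-2r)}$, the $n$ bars are therefore as accurate as all $nm$ ticks, up to a logarithmic factor.

## 1 Introduction

Separating the diffusive variation of an asset price from its jumps is a basic task in financial econometrics. The diffusive part, the *integrated variance* ($IV$), is usually measured from $n$ intraday returns by multipower variation (Barndorff-Nielsen and Shephard, 2004) or by truncation (Mancini, 2009). When the jumps are not too active, the error is of order $n^{-1/2}$.

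Infinite variation jumps are harder to remove, because many small jumps resemble a Brownian motion. Suppose we know only that their $r$th powers are summable, with $1<r<2$. Jacod and Reiß (2014) proved that no function of the returns then has a uniform error below order $(n\log n)^{-(2-r)/2}$, even for Lévy processes. Faster rates need further structure, such as the stable-like small jumps of Jacod and Todorov (2014).

The high and low are known to carry more information than the return (Parkinson, 1980; Garman and Klass, 1980). Christensen and Podolskij (2007) and Martens and van Dijk (2007) brought this idea to intraday data. The former proved that, for continuous prices, summing squared ranges divides the asymptotic variance of realized variance by about five. They also handled extremes computed from finitely many ticks, and named jumps as the first open direction. Jump-robust range statistics followed (Dobrev, 2007; Christensen and Podolskij, 2012; Li, Nolte, Nolte and Yu, 2025). In this literature, the benefit of recording the extremes is a smaller constant at an unchanged rate.

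We show that under infinite variation jumps the benefit is a power of $n$. There are three contributions. First, we construct an estimator that beats the Jacod–Reiß bound for every $r\in(1,2)$, allowing leverage and assuming nothing about the shape or symmetry of the Lévy measure. Second, we prove a matching lower bound. Third, we cover any number of ticks per bar, and find a polynomial range in which compressing ticks into bars costs at most a logarithm.

The estimator uses the bars whose high or low is unusually *close* to the open. In its basic form, it solves for $\hat\sigma$ on short blocks of bars in

$$
\operatorname{mean}\big(e^{-\sqrt n(\text{high}-\text{open})/\delta}\big)\cdot\operatorname{mean}\big(e^{-\sqrt n(\text{open}-\text{low})/\delta}\big)=G_m(\hat\sigma/\delta)^2 ,
$$

and then averages $\hat\sigma^2$ over blocks. Here $\delta$ is small and $G_m$ is the Laplace transform of the maximum of a Gaussian random walk.

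Section 2 gives the model, the estimator and the results. Section 3 concludes. Proofs are in the Appendix.

## 2 A semimartingale framework

The log-price is defined on a filtered probability space by

$$
p_t=p_0+\int_0^t\mu_u\,du+\int_0^t\sigma_u\,dW_u+\int_0^t\gamma_u\,dJ_u,\qquad 0\le t\le1. \tag{2.1}
$$

The pair $(W,J)$ is a Lévy process relative to the filtration $(\mathcal F_t)$. $W$ is a standard Brownian motion, and $J$ has triplet $(0,0,\nu)$ for the truncation $z1_{\{|z|\le1\}}$. In particular, $W$ and $J$ are independent. Fix $r\in(1,2)$ and $A\ge2$.

**Assumption (J):** $\int(|z|^r\wedge1)\,\nu(dz)\le A$.

**Assumption (V):** *$\mu$ is predictable, $\sigma$ and $\gamma$ are continuous and adapted, $|\mu|\le A$, $|\gamma|\le1$, $1/A\le\sigma\le A$, and*
$$
\|\sigma_t-\sigma_s\|_{L^q}+\|\gamma_t-\gamma_s\|_{L^q}\le A\sqrt{q|t-s|}\qquad\text{for all }q\ge2 .
$$

Continuous Itô semimartingales with bounded coefficients satisfy the last condition for some $A$. The processes $\mu,\sigma,\gamma$ may depend on $W$ and $J$. We write $\mathcal P$ for the class of all such models, and set

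$$
IV=\int_0^1\sigma_u^2\,du,\qquad \alpha=1-r/2\in(0,1/2).
$$

### 2.1 Return-based estimation of integrated variance

Jacod and Reiß (2014, Theorem 3.1 and its proof) construct, for each $N$, two driftless Lévy processes with Gaussian variances $1$ and $1+(N\log N)^{-\alpha}$. Their Lévy measures satisfy (J) with a constant depending only on $r$. The total variation distance between the laws of their $N$ equidistant returns tends to zero.

We take $A$ large enough for $\mathcal P$ to contain these processes. Every estimator based on $N$ returns then satisfies, for large $N$,

$$
\sup_{\mathcal P}\mathbb E|\widehat{IV}-IV|\ge c\,(N\log N)^{-\alpha}. \tag{2.2}
$$

### 2.2 Range-based estimation of integrated variance

Let $m\in\mathbb N\cup\{\infty\}$. The tick times are $\mathbb G=\{j/(nm):0\le j\le nm\}$, or $\mathbb G=[0,1]$ if $m=\infty$. A *bar* consists of the open, high, low and close of $p$ on $\mathbb G\cap[i/n,(i+1)/n]$. We observe the $n$ bars and nothing else. They determine

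$$
H^{\pm}_{i,k}=\sup\big\{\pm(p_t-p_{i/n}):\ t\in\mathbb G\cap[i/n,(i+k)/n]\big\}.
$$

#### 2.2.1 The distribution of the extremes near the open

This subsection is motivation only. Stop a Lévy process with Gaussian variance $\sigma^2$ at an independent exponential time of rate $q$. By the Wiener–Hopf factorization, the densities at zero of its supremum and of minus its infimum have product $2q/\sigma^2$, *whatever the jumps*. This is a form of the classical relation between $\sigma^2$ and the ladder height drifts (Vigon, 2002). Related estimates at fixed times are in Kwaśnicki, Małecki and Ryznar (2013).

About $n\delta$ bars have a high within $\delta/\sqrt n$ of the open. They probe the path on the time scale $\delta^2/n$, much shorter than a bar. One therefore expects a jump bias of order $(\delta^2/n)^\alpha$ and a sampling error of order $(n\delta)^{-1/2}$. Balancing the two gives the rate below. A proof must also deal with bars of fixed length, discrete ticks and random coefficients.

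#### 2.2.2 The estimator

Set

$$
m_n=n^{2(r-1)/(5-2r)},\qquad \delta=(m\wedge m_n)^{-1/2},\qquad \rho=(\delta^2/n)^\alpha .
$$

Then

$$
\rho=\max\big\{n^{-3(2-r)/(10-4r)},\ (nm)^{-(2-r)/2}\big\},\qquad (n\delta)^{-1/2}\le\rho, \tag{2.3}
$$

with equality in the last relation if $m\ge m_n$.

Let $M^W=\max_{0\le j\le m}W_{j/m}$, or $\max_{t\le1}W_t$ if $m=\infty$. Define

$$
G_m(y)=\mathbb E e^{-yM^W},\qquad g(\sigma)=\delta^{-1}G_m(\sigma/\delta),\qquad Y_i^\pm=\delta^{-1}\exp(-\sqrt n\,H^\pm_{i,1}/\delta).
$$

When $\delta<n^{-1/2}$, which means $r>7/4$ and $m>n$, we correct for asymmetry of the jumps. In that case put $T=\lceil n^{1/10}\rceil$ and, for $1\le k\le T$ and $i$ a multiple of $T$,

$$
Z^\pm_{i,k}=n^{1/3}\sqrt k\,\exp(-n^{5/6}H^\pm_{i,k}),\qquad w_k=\int_{k-1}^{k}\frac{dt}{\pi\sqrt{t(T-t)}} .
$$

When $\delta\ge n^{-1/2}$, put $T=1$ and omit the $Z$'s throughout.

Divide the bars into blocks of $T\lceil n\rho/T\rceil$, discarding an incomplete last block. Within a block, let $\bar Y^\pm$ and $\bar Z^\pm_k$ be the averages over $i$, clipped to $[1/C_0,C_0]$ for a large constant $C_0=C_0(r,A)$. Put

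$$
\hat c=1\quad(T=1),\qquad \hat c=\sum_{k=1}^Tw_k\frac{\bar Z^+_k\,\bar Z^-_{T+1-k}}{\bar Z^+_1\,\bar Z^-_1}\quad(T>1). \tag{2.4}
$$

Let $\hat\sigma$ be the point of $[1/(2A),2A]$ at which the decreasing function $g^2$ is closest to $\bar Y^+\bar Y^-\hat c$. The estimator $\widehat{IV}_{n,m}$ is the average of $\hat\sigma^2$ over the blocks.

#### 2.2.3 The minimax rate

**Theorem 1.** *There are constants $C$ and $n_0$, depending only on $r$ and $A$, such that for all $n\ge n_0$ and all $m\in\mathbb N\cup\{\infty\}$,*
$$
\sup_{\mathcal P}\mathbb E\big|\widehat{IV}_{n,m}-IV\big|\le C\max\big\{n^{-3(2-r)/(10-4r)},\ (nm)^{-(2-r)/2}\big\}.
$$

The basic estimator uses only the marginal laws of the high and the low. The next theorem shows that the joint law of high, low and close permits no better rate.

**Theorem 2.** *Let $m=\infty$. There is $c>0$ such that, for large $n$, every estimator based on the $n$ bars satisfies*
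$$
\sup_{\mathcal P}\mathbb P\Big(|\widehat{IV}-IV|\ge c\,n^{-3(2-r)/(10-4r)}\Big)\ge\frac14 .
$$
*This holds already over the Lévy processes in $\mathcal P$. Hence the minimax risk is of exact order $n^{-3(2-r)/(10-4r)}$.*

**Remark 1.** The exponent exceeds that of (2.2) by the factor $3/(5-2r)$, which increases from one to three. Ignoring the logarithm in (2.2), the comparison is as follows.

| $r$ | Error from returns | Error from bars | $m_n$ |
|---|---|---|---|
| 1.25 | $n^{-3/8}$ | $n^{-9/20}$ | $n^{1/5}$ |
| 1.50 | $n^{-1/4}$ | $n^{-3/8}$ | $n^{1/2}$ |
| 1.75 | $n^{-1/8}$ | $n^{-1/4}$ | $n$ |
| 1.90 | $n^{-1/20}$ | $n^{-1/8}$ | $n^{3/2}$ |

For a continuous price, a range is worth about five returns. Here a bar is worth $m_n$ returns, up to a logarithm.

#### 2.2.4 Discretely sampled high-frequency data

For finite $m$, the bars are a function of the $nm$ tick returns. Theorem 1 and (2.2) with $N=nm$ give the following.

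**Corollary 1.** *For $m\le m_n$, the maximal risk of $\widehat{IV}_{n,m}$ is at most $C(\log n)^\alpha$ times that of the best estimator with access to all $nm$ ticks.*

**Remark 2.** For $m_n<m<\infty$, Theorem 1 gives the same rate as continuous monitoring. We have not proved a matching lower bound in that range.

## 3 Conclusions and directions for future research

Under infinite variation jumps, highs and lows improve the rate at which $IV$ can be estimated. We have found the exact minimax rate for continuously monitored bars, and the rate up to a logarithm for bars with at most $m_n$ ticks.

The estimator uses $r$ and $A$, and adaptation to them is open. So is a feasible central limit theorem. Finally, the model has no microstructure noise. Since the method reads small distances between the open and the extremes, noise and rounding must be studied before it is applied to data.

## A Appendix

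Throughout, $n$ is large and $\Lambda=\log n$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r$ and $A$.

### A.1 Proof of Theorem 1

The proof has three parts: constant coefficients, freezing of the coefficients, and aggregation. We use $\rho\ge n^{-3\alpha/(1+4\alpha)}$ repeatedly. If $T>1$, then $\alpha<1/8$, $m>n$ and $\rho\ge n^{-1/4}$.

#### Part I: constant coefficients

Let $J^\circ$ be the martingale obtained by deleting the jumps of $J$ that exceed one in absolute value. For $\vartheta=(\sigma,\gamma)\in[1/A,A]\times[-1,1]$, let $y^\pm(\vartheta)$ and $z_k^\pm(\vartheta)$ be the means of $Y_0^\pm$ and $Z^\pm_{0,k}$ when $p=\sigma W+\gamma J^\circ$. Let $c(\vartheta)$ be (2.4) with $z$ in place of $\bar Z$.

**Lemma 1.** *Uniformly in $m$, $k$, $\vartheta$ and $\vartheta'$:*

1. *$y^\pm\asymp1$ and $z_k^\pm\asymp1$. On $[1/(2A),2A]$, we have $g\asymp1$, $-g'\asymp1$ and $|g''|\lesssim1$.*
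2. *$y^+(\vartheta)\,y^-(\vartheta)\,c(\vartheta)=g(\sigma)^2+O(\rho)$.*
3. *$|y^\pm(\vartheta)-y^\pm(\vartheta')|\lesssim|\vartheta-\vartheta'|+\rho$ and $|z_k^\pm(\vartheta)-z_k^\pm(\vartheta')|\lesssim|\vartheta-\vartheta'|+\sqrt\rho$.*

We choose $C_0$ so that all these means lie in $[2/C_0,C_0/2]$.

**Proof.** It suffices to treat finite $m$. The case $m=\infty$ follows by letting $m\to\infty$ along powers of two with $n$ fixed, since all quantities in the lemma converge.

Let $S_k=\sqrt{nm}\,(\sigma W+\gamma J^\circ)_{k/(nm)}$ for $0\le k\le N=mT$. Put $\eta=(nm)^{-\alpha}$, so that $\eta N^\alpha=(T/n)^\alpha\to0$. For $1\le x\le\sqrt m$, define $a_0=0$ and

$$
a_k=\mathbb P(S_k\le0)-\tfrac12,\qquad b_k=\mathbb E[e^{-S_k/x};S_k>0],\qquad u_k=\mathbb E\exp\big(-\max_{0\le j\le k}S_j/x\big).
$$

Spitzer's (1956) identity says that $u$ is the convolution $q^+*v$, where

$$
\sum_{k\ge0}q_k^\pm s^k=\exp\sum_{k\ge1}\big(\tfrac12\pm a_k\big)\frac{s^k}{k},\qquad \sum_{k\ge0}v_ks^k=\exp\sum_{k\ge1}b_k\frac{s^k}k. \tag{A.1}
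$$

Replacing $S$ by $-S$ exchanges $q^+$ and $q^-$. A superscript $0$ refers to $\gamma=0$. Thus $q_k^0=\binom{2k}{k}4^{-k}=(\pi k)^{-1/2}(1+O(1/k))$. Write $R_k^\pm=q_k^\pm/q_k^0$.

We need one elementary fact. Suppose $\max_{k\le N}|c_k|+\sum_{k\le N}|c_k|/k\le d\lesssim1$, and let $e_k$ be the coefficients of $\exp\sum c_ks^k/k$. Then

$$
|f_k|\le(k+1)^{-1/2}\ \text{ for all }k\le N\quad\Longrightarrow\quad|(f*e)_k-f_k|\lesssim d\,(k+1)^{-1/2}. \tag{A.2}
$$

Indeed, $\sum_{1\le k\le N}|e_k|\lesssim d$, and $ke_k=\sum_jc_je_{k-j}$ gives $|e_k|\lesssim d/k$. Use the first bound for indices up to $k/2$ and the second for the rest.

*Step 1: the inputs to (A.1).* Put $\chi_t=J^\circ_t/\sqrt t$ and $\|f\|_*=\|f'\|_\infty+\|f''\|_\infty$. Since $(z^2/t)\wedge(|z|/\sqrt t)\le|z|^rt^{-r/2}$, the generator of $J^\circ$ maps $f(\cdot/\sqrt t)$ to a function bounded by $Ct^{\alpha-1}\|f\|_*$. Dynkin's formula gives

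$$
|\mathbb Ef(\chi_t)-f(0)|\lesssim t^\alpha\|f\|_*. \tag{A.3}
$$

Taking $f(y)=(t^\alpha+y^2)^{1/2}$ shows that $\mathbb E|\chi_t|\lesssim t^{\alpha/2}$.

Let $t=k/(nm)$, so that $t^\alpha=\eta k^\alpha$. Then $a_k=\mathbb Ef(\chi_t)$ for $f(y)=\Phi(-\gamma y/\sigma)-\frac12$, where $\Phi$ is the normal distribution function. The $t$-derivative of this expectation is the generator term minus $\mathbb E[\chi_tf'(\chi_t)]/(2t)$. Both are $O(t^{\alpha-1})$, the second by (A.3). Hence

$$
|a_k-a_{k-1}|\lesssim\eta k^{\alpha-1},\qquad|a_k(\vartheta)-a_k(\vartheta')|\lesssim|\vartheta-\vartheta'|(\eta k^\alpha)^{1/2}. \tag{A.4}
$$

Integrating out $W$ likewise gives $b_k=\mathbb Ef(\chi_t)$ for a function with $f,f',f''=O(1\wedge xk^{-1/2})$. Therefore $b_k\lesssim xk^{-1/2}$ and $|b_k-b_k^0|\lesssim\eta k^\alpha(1\wedge xk^{-1/2})$. Since $\alpha<1/2$,

$$
\max_{k\le N}|b_k-b^0_k|+\sum_{k\le N}|b_k-b_k^0|/k\lesssim\eta x^{2\alpha}. \tag{A.5}
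$$

*Step 2: the ratios $R^\pm$.* By (A.1), $kq_k^\pm=\sum_{j=1}^k(\frac12\pm a_j)q^\pm_{k-j}$. Subtract the same identity for $k-1$, and use $kq^0_k=(k-\frac12)q^0_{k-1}$. This yields

$$
R^\pm_k-R^\pm_{k-1}=\pm\frac1{kq_k^0}\sum_{j=1}^k(a_j-a_{j-1})\,q^0_{k-j}R^\pm_{k-j}.
$$

By (A.4) and induction, $|R_k^\pm-1|\lesssim\eta k^\alpha=o(1)$. When the two equations are added, the right side involves only $R^+-R^-$. Thus

$$
|R^\pm_k-R^\pm_{k-1}|\lesssim\eta k^{\alpha-1},\qquad|(R^++R^-)_k-(R^++R^-)_{k-1}|\lesssim\eta^2k^{2\alpha-1}. \tag{A.6}
$$

In particular, $q_k^\pm\asymp(k+1)^{-1/2}$ and $|q^\pm_k-q^\pm_{k-1}|\lesssim k^{-3/2}$. Also, (A.2) and (A.4) give

$$
|R_k^\pm(\vartheta)-R_k^\pm(\vartheta')|\lesssim|\vartheta-\vartheta'|. \tag{A.7}
$$

*Step 3: the Laplace transform of the maximum.* Since $b_k^0\le\frac12\wedge Cxk^{-1/2}$, (A.5) gives

$$
V:=\sum_{k\le N}v_k\le\exp\sum_{k\le N}b_k/k\lesssim x.
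$$

As $b_k\le\frac12-a_k$, we have $v_k\le q_k^-\lesssim(k+1)^{-1/2}$. Inserting this in $kv_k=\sum_jb_jv_{k-j}$ gives $v_k\lesssim x/k$. Insert the new bound for $j\le k/2$, and use $V\lesssim x$ for $j>k/2$. The result is $v_k\lesssim x^2k^{-3/2}$.

Now split $u_k=\sum_jv_jq^+_{k-j}$ at $j=k/2$. For $j\le k/2$ we have $|q^+_{k-j}-q^+_k|\lesssim jk^{-3/2}$. It follows that

$$
|u_k-Vq_k^+|\lesssim x^2/k,\qquad u_k\lesssim x(k+1)^{-1/2}, \tag{A.8}
$$

where the second bound also uses $u_k\le1$.

Next, $(v^0*q^+)_k\lesssim u_k^0$. So (A.2) and (A.5) give $|u_m-(v^0*q^+)_m|\lesssim\eta x^{2\alpha}x/\sqrt m$. By (A.6), splitting at $m/2$,

$$
|(v^0*q^+)_m-R_m^+u_m^0|\le\sum_{j=1}^mv_j^0q^0_{m-j}|R^+_{m-j}-R^+_m|\lesssim\eta x^2m^{\alpha-1}.
$$

Since $x\le\sqrt m$, we conclude that

$$
u_m=R_m^+u_m^0+O(\eta x^{2\alpha}x/\sqrt m). \tag{A.9}
$$

*Step 4: assertions 1 and 3.* The upper bounds on $g$, $|g'|$ and $|g''|$ follow from (A.8) with $\gamma=0$ and $A$ enlarged. So does $\mathbb P(M^W\le\delta)\lesssim\delta$.

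The variable $M^W$ is at least $W_1$ and is stochastically smaller than $|W_1|$. Hence, for a large constant $K$, we have $\mathbb P(\delta\le M^W\le K\delta)\gtrsim\delta$ if $K\delta\le1$. If $K\delta>1$, use instead $\mathbb P(1\le M^W\le2)\ge0.1$. In both cases $g\gtrsim1$ and $-g'\gtrsim1$. If $T>1$, the same bounds hold for $\tilde g$, defined like $g$ with $n^{-1/3}$ in place of $\delta$.

With $x=\delta\sqrt m$ we have $\eta x^{2\alpha}=\rho$, and (A.9) reads

$$
y^\pm=g(\sigma)R_m^\pm+O(\rho). \tag{A.10}
$$

If $T>1$, take $x=n^{-1/3}\sqrt m$. Then $\eta x^{2\alpha}=n^{-5\alpha/3}\le\sqrt\rho$. By (A.8) and (A.9), there are numbers $\lambda^\pm$, independent of $k$, with

$$
z_k^\pm=\lambda^\pm R^\pm_{km}+O(n^{-1/3}),\qquad\lambda^\pm=\tilde g(\sigma)+O(\sqrt\rho). \tag{A.11}
$$

Together with (A.7), this proves assertions 1 and 3.

*Step 5: assertion 2.* The generating functions of $q^+$ and $q^-$ multiply to $1/(1-s)$, which is the identity of Sparre Andersen (1954). Thus $\mathbb E[R_I^+R^-_{N-I}]=1$, where $I$ has the discrete arcsine law $\mathbb P(I=j)=q_j^0q^0_{N-j}$.

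Choose $K\in\{1,\dots,T\}$ with $(K-1)m\le I\le Km$, breaking ties by a fair coin. Put $K'=T+1-K$. Then $(I,K)$ and $(N-I,K')$ have the same law. With $E^\pm=R^\pm-1$, this symmetry gives

$$
\begin{aligned}
\mathbb E[R^+_{Km}R^-_{K'm}]-1={}&\mathbb E\big[(R^++R^-)_{Km}-(R^++R^-)_I\big]\\
&+\mathbb E\big[E^+_{Km}E^-_{K'm}-E_I^+E^-_{N-I}\big].
\end{aligned}
$$

By (A.6) and $\mathbb P(K=k)\lesssim(k(T+1-k))^{-1/2}$, the right side is bounded by a constant times

$$
n^{-2\alpha}T^\alpha\,\mathbb EK^{\alpha-1}\lesssim n^{-2\alpha}T^{\alpha-1/2}.
$$

This is at most $\rho$. For $T=1$, that is the condition $\delta\ge n^{-1/2}$. For $T>1$, it follows from

$$
\frac{3\alpha}{1+4\alpha}-2\alpha\le\alpha(1-8\alpha)\le\frac1{32}<\frac{1/2-\alpha}{10}.
$$

For $T=1$, assertion 2 now follows from (A.10). For $T>1$, use also (A.11) and $\mathbb P(K=k)=w_k(1+O(m^{-1/2}))$. ∎

#### Part II: freezing the coefficients

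Let $\vartheta_t=(\sigma_t,\gamma_t)$. By (V) its increments are sub-Gaussian. Dyadic chaining shows that, with probability $1-O(1/n)$,

$$
|\vartheta_t-\vartheta_s|<\Lambda\sqrt{|t-s|+n^{-5}}\quad\text{for all }s,t. \tag{A.12}
$$

Stop $\vartheta$ when equality is first reached. This changes the risk by $O(1/n)$, because $IV$ and the estimator are bounded. We may thus assume that (A.12) always holds, with weak inequality, and that $\mathbb E|\vartheta_t-\vartheta_s|^2\lesssim|t-s|+1/n$.

**Lemma 2.** *With $s=i/n$,*
$$
\mathbb E[Y_i^\pm\mid\mathcal F_s]=y^\pm(\vartheta_s)+O(\rho),\qquad\mathbb E[Z_{i,k}^\pm\mid\mathcal F_s]=z_k^\pm(\vartheta_s)+O(\rho).
$$

**Proof.** Work conditionally on $\mathcal F_s$, with the sign $+$. Let $D=k/n$, and let $\tau$ be $\delta/\sqrt n$ or $n^{-5/6}$. Set $X_t=(p_{s+Dt}-p_s)/\sqrt D$ for $0\le t\le1$. Let $X^0$ be the same rescaling of $\sigma_sW+\gamma_sJ^\circ$. Write $\exp(-H^+_{i,k}/\tau)=\varphi(X)$. The functional $\varphi$ is decreasing in the path.

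The rescaled $J^\circ$ has a Lévy measure with $r$th absolute moment at most $AD^\alpha$. Let $U$ be the sum of the absolute sizes of its jumps that exceed one. Then $\mathbb EU^r\lesssim D^\alpha$. Put $\kappa=\Lambda^4\sqrt D\,(1+U)$. Since $\alpha+r/2=1$, Markov's inequality gives $\mathbb P(\kappa>\Lambda^{-2})\lesssim\Lambda^CD$.

Outside an event of probability $O(D)$,

$$
|X_t-X_t^0|\le\kappa\sqrt{t+n^{-4}}\qquad\text{for all }t\le1. \tag{A.13}
$$

To see this, first discard the event that $J-J^\circ$ jumps in the window. The drift, the jumps counted in $U$ and their compensator are bounded directly by (V) and (A.12). The rest of $X-X^0$ is a martingale. On $[0,t]$, after division by $\Lambda\sqrt{D(t+n^{-4})}$, its jumps and predictable variation are $O(1)$. Apply Bernstein's inequality at level $\Lambda^2$ for each dyadic $t\ge n^{-4}$.

Let $h(t)=\kappa(\sqrt{t+n^{-4}}-n^{-2})$, so that $\int_0^1h'^2\lesssim\kappa^2\Lambda$. On (A.13), $\varphi(X)$ lies between the two values $\varphi(X^0\pm(h+\kappa n^{-2}))$.

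Condition on $J$ and suppose $\kappa\le\Lambda^{-2}$. The constant $\kappa n^{-2}$ changes $\varphi$ by a factor $1+O(\kappa)$. Adding $\pm h$ amounts to shifting $W$ by $\pm h/\sigma_s$. The Cameron–Martin density of this shift is $1+O(\kappa\Lambda^2)$, outside a set whose probability under either law is $O(e^{-c\Lambda^2})$. Hence

$$
|\mathbb E\varphi(X)-\mathbb E\varphi(X^0)|\lesssim\Lambda^CD+\Lambda^C\sqrt D\;\mathbb E[(1+U)\varphi(X^0)].
$$

Let $\varphi_t\ge\varphi$ be the functional computed from the ticks before time $t$. The compensation formula and (A.8) give

$$
\mathbb E[(1+U)\varphi(X^0)]\lesssim\int_0^1\mathbb E\varphi_t(X^0)\,dt\lesssim\tau/\sqrt D .
$$

The difference is therefore $O(\Lambda^C(\tau+D))$. After normalization, the error is $\Lambda^C(n^{-1/2}+(n\delta)^{-1})$ for $Y$ and $\Lambda^C(T^{1/2}n^{-1/2}+T^{3/2}n^{-2/3})$ for $Z$. Both are $O(\rho)$. ∎

#### Part III: aggregation

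We average a nonlinear function of block means, as in Jacod and Rosenbaum (2013). On vectors $\xi=(y^\pm,z_k^\pm)$ use the norm

$$
\|\xi\|^2=\sum_\pm\Big(|y^\pm|^2+|z_1^\pm|^2+\sum_kw_k|z_k^\pm|^2\Big).
$$

Let $F$ map the unclipped block averages to $\hat\sigma^2$, and let $\xi(\vartheta)$ be the vector of means from Part I. Lemma 1 gives $F(\xi(\vartheta))=\sigma^2+O(\rho)$.

The point $\xi=\xi(\vartheta)$ is at a fixed distance from all clipping limits. The weights $w_k$ are symmetric and sum to one, and the inverse of $g^2$ has two bounded derivatives. Thus there is a linear form $F'(\xi)$ of bounded norm such that, for every $\xi'$,

$$
|F(\xi')-F(\xi)-F'(\xi)(\xi'-\xi)|\lesssim\|\xi'-\xi\|^2. \tag{A.14}
$$

There are $B\asymp1/\rho$ blocks, each of duration $\asymp\rho$. Let block $j$ start at $s_j$. Let $\operatorname{av}_j$ denote the average over those opening times $t$ in the block that are multiples of $T/n$. By Lemma 2, Lemma 1(3) and (A.12), the vector of block averages is

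$$
\hat\xi_j=\operatorname{av}_j\xi(\vartheta_t)+M_j+O(\rho),
$$

where each coordinate of $M_j$ is an average of martingale differences.

The statistics $Y$ and $Z$ are nonnegative with bounded means. So

$$
\mathbb E(Y_i^\pm)^2\lesssim1/\delta\le n\rho^2,\qquad\mathbb E(Z^\pm_{i,k})^2\lesssim n^{1/3}\sqrt T\lesssim n\rho^2/T.
$$

It follows that $\mathbb E\|M_j\|^2\lesssim\rho$. By Lemma 1(3), also $\mathbb E\|\xi(\vartheta_t)-\xi(\vartheta_{s_j})\|^2\lesssim\rho$ within the block.

Apply (A.14) at $\xi(\vartheta_{s_j})$, both to $\hat\xi_j$ and to each $\xi(\vartheta_t)$, and subtract. This gives

$$
F(\hat\xi_j)-\operatorname{av}_j\sigma_t^2=F'(\xi(\vartheta_{s_j}))M_j+\epsilon_j,\qquad\mathbb E|\epsilon_j|\lesssim\rho .
$$

The linear terms are martingale differences in $j$. Their average over blocks has second moment $O(\rho/B)=O(\rho^2)$. Finally, the average of $\operatorname{av}_j\sigma_t^2$ differs from $IV$ by $O(\sqrt{T/n}+\rho)=O(\rho)$ in mean. With (2.3), this proves the theorem. ∎

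### A.2 Proof of Theorem 2

Apart from $\delta$, $\rho$ and $\Lambda$, notation in this subsection is local. Here $\delta=m_n^{-1/2}$ is a negative power of $n$, and $n\rho^2\delta=1$.

#### Part I: two hypotheses

Let $\eta=c_0\rho$ with $0<c_0\le1$. Under hypothesis 0, $p$ is a standard Brownian motion. Under hypothesis 1, $X_t=\sqrt n(p_{t/n}-p_0)$ is the Lévy process with

$$
\log\mathbb Ee^{zX_1}=\psi(z)=\frac{z^2}2\Big(1-\eta+\frac\eta{1+\delta z}\Big).
$$

Then $p$ has Gaussian variance $1-\eta$. It has compensated downward exponential jumps of mean size $\delta/\sqrt n$, arriving at rate $n\eta/(2\delta^2)$. Thus $\int|z|^r\nu(dz)=c_0\Gamma(r+1)/2\le1$, and both models belong to $\mathcal P$.

Describe a rescaled bar by

$$
u=\text{open}-\text{low},\qquad v=\text{high}-\text{close},\qquad\ell=\text{high}-\text{low}.
$$

Because of the Gaussian part, $0<u,v<\ell$ almost surely. Let $f_0,f_1$ be the densities of $(u,v,\ell)$, which Part II shows to exist. We prove

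$$
\int_{1/\Lambda\le\ell\le\Lambda}\frac{(f_1-f_0)^2}{f_0}\lesssim\eta^2\delta=\frac{c_0^2}n. \tag{A.15}
$$

The omitted set has probability $O(e^{-c\Lambda^2})$ under both hypotheses. For $\ell>\Lambda$, use the exponential martingales with $z=\pm\Lambda/2$. For $\ell<1/\Lambda$, note that each of $\lfloor\Lambda^2\rfloor$ independent increments exceeds $1/\Lambda$ in absolute value with probability bounded below.

Given (A.15), the squared Hellinger distance for $n$ bars is $O(c_0^2)+o(1)$. For small $c_0$, the total variation distance is at most $1/2$. The two values of $IV$ differ by $\eta$, so Le Cam's two-point argument proves the theorem with $c=c_0/2$.

#### Part II: a contour formula

Let $w_q$ be the scale function of $X$. It vanishes on $(-\infty,0]$ and has Laplace transform $1/(\psi-q)$. We use two classical facts (Bertoin, 1997; Kyprianou, 2014, Chapter 8):

- $w_q=\sum_{k\ge0}q^kw_0^{*(k+1)}$, which is entire in $q$.
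- For $q>0$, the process killed on leaving $(0,\ell)$ has resolvent density, from $u$ to $\ell-v$, equal to
$$
w_q(u)w_q(v)/w_q(\ell)-w_q(u+v-\ell). \tag{A.16}
$$

Put $D=\min(\ell+u+v,\,3\ell-u-v)\in[\ell,2\ell]$. Let $\mathcal C$ be the upward oriented contour $q_0+[0,\infty)e^{\pm2\pi i/3}$, where

$$
q_0=D^2/2\quad(\ell\ge1),\qquad q_0=-3/\ell^2\quad(\ell<1).
$$

Write $\theta=\sqrt{2q}$ with $\operatorname{Re}\theta\ge0$. On $\mathcal C$,

$$
|\theta|\gtrsim1\vee\ell^{-1},\qquad|\sinh\theta\ell|\gtrsim e^{\ell\operatorname{Re}\theta}. \tag{A.17}
$$

For $\ell\ge1$, this holds because $|q|\gtrsim q_0$ and $|\arg\theta|\le\pi/3$. For $\ell<1$, $\theta\ell$ runs along two fixed curves that start at $\pm i\sqrt6$ and avoid $i\pi\mathbb Z$.

The killed semigroup on $L^2(0,\ell)$ corresponds to the form with symbol $-\psi(i\xi)$, restricted to $H_0^1(0,\ell)$ (Oshima, 2013, Chapter 3). Since $|\psi(i\xi)+\xi^2/2|\le\eta\xi^2/2$, the numerical range of its generator lies in

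$$
\{-s(1+\zeta):s\ge\pi^2/(2\ell^2),\ |\zeta|\le\eta\}.
$$

So the resolvent has norm $O(1/|q|)$ on $\mathcal C$, and the semigroup is given by the usual contour integral along $\mathcal C$.

Multiplied by $w_q(\ell)$, formula (A.16) continues analytically to $\mathcal C$. We have $w_0'(x)=2+\frac{2\eta}{1-\eta}e^{-x/((1-\eta)\delta)}$. The series then gives $|w_q-w_0|\le w_0/2$ on $[0,a]$, where $a=c/|\theta|<\ell/2$. Test the resolvent against the indicators of $(0,a)$ and $(\ell-a,\ell)$. This yields $a^4\lesssim|w_q(\ell)|\,a/|q|$. Together with the series, we obtain

$$
|w_q(\ell)|\gtrsim1/|\theta|,\qquad|w_q^{(j)}(x)|\lesssim\delta^{-1}e^{C|\theta|(1+\ell)}\quad(j\le2,\ 0<x\le\ell). \tag{A.18}
$$

The density of the bar is the mixed derivative of the killed transition density in its two barriers. This derivative is $\mathcal D=(\partial_u+\partial_\ell)(\partial_v+\partial_\ell)$, and it annihilates the last term of (A.16). By (A.18) we may differentiate under the integral, keeping the contour locally fixed:

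$$
f_1(u,v,\ell)=\frac1{2\pi i}\int_{\mathcal C}e^q\,\mathcal D\Big[\frac{w_q(u)w_q(v)}{w_q(\ell)}\Big]dq. \tag{A.19}
$$

The same formula holds for $f_0$, with $w_q(x)=2\sinh(\theta x)/\theta$. In that case the factor multiplying $e^q$ is

$$
\Psi_\theta(u,v,\ell)=2\theta\,\frac{\sinh\theta(\ell-u)\sinh\theta(\ell-v)+\sinh\theta u\,\sinh\theta v}{\sinh^3\theta\ell}. \tag{A.20}
$$

#### Part III: the difference of the densities

Let $1/\Lambda\le\ell\le\Lambda$. Write $\preceq$ for an inequality up to a factor $C(|\theta|+\ell+1/\ell)^C$, omitting $|\theta|$ where it does not occur. Put

$$
Q=\delta+(\ell-v)e^{-u/(4\delta)}+(\ell-u)e^{-v/(4\delta)}.
$$

We claim that, for $q\in\mathcal C$ with $|\theta|\le\Lambda^3$,

$$
\big|\mathcal D[w_q(u)w_q(v)/w_q(\ell)]-\Psi_\theta\big|\preceq\eta Q\,e^{-D\operatorname{Re}\theta}. \tag{A.21}
$$

The equation $\psi(z)=q$ is a cubic. Its roots are

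$$
z_\pm=\pm\theta\big(1+O(\eta\delta|\theta|)\big),\qquad z_3=-\frac1{(1-\eta)\delta}-z_+-z_- .
$$

Partial fractions give $w_q=S+F$, with

$$
S(x)=c_+e^{z_+x}+c_-e^{z_-x},\qquad F(x)=c_3e^{z_3x}.
$$

Here $c_\pm=1/\psi'(z_\pm)=\pm1/\theta+O(\eta\delta)$. Since $w_q(0)=0$, we get $c_3=O(\eta\delta)$. Hence

$$
S(x)=\frac{2b}{\theta'}e^{\beta x}\sinh\theta'(x+x_0),\qquad|F(x)|+\delta|F'(x)|\lesssim\eta\delta\,e^{-x/(4\delta)-x\operatorname{Re}\theta},
$$

where $b-1$, $\beta$, $\theta'-\theta$ and $x_0$ are all $O(\eta\delta|\theta|^2)$.

At $x=\ell$, $F$ and its first two derivatives are $O(e^{-n^c})$. So replacing $w_q(\ell)$ by $S(\ell)$ makes an error within (A.21). Three kinds of term remain.

*Two factors $S$.* Since both factors of $\mathcal D$ annihilate $u+v-\ell$, this term equals
$$
b\,e^{\beta(u+v-\ell)}\Psi_{\theta'}(u+x_0,v+x_0,\ell+x_0).
$$
By (A.17) and the mean value inequality, it differs from $\Psi_\theta$ by $\preceq\eta\delta e^{-D\operatorname{Re}\theta}$.

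*One factor $F$.* The term containing $F(u)$ equals $F'(u)G+F(u)\partial_\ell G$, where
$$
G=(\partial_v+\partial_\ell)\frac{S(v)}{S(\ell)}=e^{\beta(v-\ell)}\frac{\theta'\sinh\theta'(\ell-v)}{\sinh^2\theta'(\ell+x_0)}.
$$
We have $|G|\preceq(\ell-v)e^{-(\ell+v)\operatorname{Re}\theta}$ and $|\partial_\ell G|\preceq e^{-(\ell+v)\operatorname{Re}\theta}$. As $\ell+u+v\ge D$, this term obeys (A.21). The term containing $F(v)$ is symmetric.

*Two factors $F$.* This term is $\preceq\eta^2e^{-(u+v)/(4\delta)}e^{-D\operatorname{Re}\theta}$. Distinguishing $v\le\ell/2$ from $v>\ell/2$ shows that $e^{-v/(4\delta)}\preceq\delta+\ell-v$. This proves (A.21).

We now integrate. If $\ell\ge1$, then $\theta-D=2(q-q_0)/(\theta+D)$ has argument between $\pi/3$ and $2\pi/3$ in absolute value. Therefore

$$
\operatorname{Re}(q-D\theta)\le-D^2/2-|\theta-D|^2/4 .
$$

If $\ell<1$, then $\operatorname{Re}q=-3/\ell^2-|q-q_0|/2$. On the part of $\mathcal C$ with $|\theta|>\Lambda^3$, we have $\operatorname{Re}q\le-|\theta|^2/6$. By (A.18), that part contributes $O(e^{-c\Lambda^6})$ under either hypothesis, which is smaller than the bounds below. Thus

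$$
|f_1-f_0|\preceq\eta Q\times\begin{cases}e^{-D^2/2},&\ell\ge1,\\ e^{-3/\ell^2},&\ell<1.\end{cases} \tag{A.22}
$$

#### Part IV: the Brownian density

Let $\omega=uv+(\ell-u)(\ell-v)$. We show that

$$
f_0\succeq\omega\times\begin{cases}e^{-D^2/2},&\ell\ge1,\\ e^{-\pi^2/(2\ell^2)},&\ell<1.\end{cases} \tag{A.23}
$$

By the symmetry $(u,v)\mapsto(\ell-u,\ell-v)$, assume $u+v\le\ell$. Then $D=\ell+u+v$ and $(\ell-u)(\ell-v)\ge\omega/2$.

The passage time of a three-dimensional Bessel process from $x$ up to $\ell$ has Laplace transform $\ell\sinh(\theta x)/(x\sinh\theta\ell)$. For $x=0$, its density is $\ell^{-2}h(t/\ell^2)$, where $h(t)\gtrsim e^{-1/(2t)}$ for $t\le1$ and $h(t)\gtrsim e^{-\pi^2t/2}$ for $t\ge1/2$. These bounds follow from the two theta series for $h$ (Borodin and Salminen, 2002).

Both terms of (A.20) are thus transforms of nonnegative functions. Keeping the first,

$$
f_0\ge\omega\,\ell^{-5}\,\mathbb E\,h\big((1-\tau)/\ell^2\big).
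$$

Here $\tau$ is the sum of independent passage times from $\ell-u$ and from $\ell-v$ to $\ell$, and $h=0$ on the negative half-line. The Bessel drift is positive, so $\tau$ is stochastically smaller than the Brownian passage time to $u+v$.

If $\ell<1$, then $\mathbb P(\tau\le1/2)\gtrsim1$, and (A.23) follows. If $\ell\ge1$, then

$$
\mathbb P\big(\tau\le(u+v)/D\big)\gtrsim D^{-1}e^{-(u+v)D/2}.
$$

On this event $1-\tau\ge\ell/D$, so $h((1-\tau)/\ell^2)\gtrsim e^{-\ell D/2}$. The two exponents add up to $-D^2/2$, which proves (A.23).

It remains to combine the bounds. The function $\omega$ vanishes only at two corners of $[0,\ell]^2$, and does so linearly. Hence $\iint\omega^{-1}du\,dv$ is finite, and by scaling it does not depend on $\ell$. For $u\le\ell/2$ we have $\omega\ge\ell(\ell-v)/2$, while for $u>\ell/2$ we have $e^{-u/(2\delta)}\lesssim\delta/\ell$. The same holds with $u$ and $v$ exchanged. Therefore

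$$
\iint Q^2\omega^{-1}\,du\,dv\preceq\delta .
$$

By (A.22) and (A.23), the left side of (A.15) is at most

$$
C\eta^2\delta\Big(\int_1^\infty\ell^Ce^{-\ell^2/2}\,d\ell+\int_0^1\ell^{-C}e^{-(6-\pi^2/2)/\ell^2}\,d\ell\Big).
$$

Both integrals are finite, because $\pi^2/2<6$. This proves (A.15) and the theorem. ∎
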